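# A Short Proof of the Regret Bounds for Jointly Private Reinforcement Learning with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit episodic tabular Markov decision processes (MDPs) whose rewards have only a finite $(1+v)$-th moment, under joint differential privacy (JDP). We give a short, self-contained proof of the regret guarantee of Wu, Zhou, Chowdhury and Wang (2023) for private value iteration, with the same assumptions and the same rate. We freeze their truncation threshold at the average visit count and make the bonus affine in the inverse count. The analysis then needs one concentration inequality, one identity and one harmonic sum. We also obtain their lower bound directly from group privacy, under the privacy property that their argument uses. Both printed statements require a correction: the upper bound fails for the privatizer as printed, and the lower bound fails under JDP alone.

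## 1 Introduction

Reinforcement learning (RL) is used in services such as recommendation and healthcare, where each episode is an interaction with one person. *Joint differential privacy* protects that person by limiting how much her data can affect the actions shown to everyone else. Most private RL algorithms calibrate their noise to a bound on the rewards, and heavy-tailed rewards have no such bound.

Wu et al. (2023) initiated the study of this setting. Their central guarantee (their Theorems 1 and 2) is that optimistic value iteration on truncated, privatized statistics is $\epsilon$-JDP and, with probability $1-\delta$, has regret

$$\tilde O\Big(\sqrt{SAH^3T}+\frac{S^2AH^3}{\epsilon}+u^{\frac1{1+v}}\Big(\frac{SAH^2}{\epsilon}\Big)^{\frac v{1+v}}T^{\frac1{1+v}}\Big).\tag{1}$$

They complement it with the lower bound $\Omega\big((SA/\epsilon)^{\frac v{1+v}}K^{\frac1{1+v}}\big)$ for $H=1$. This is their Theorem 8, which their lower-bound section calls its main theorem. We treat both results, and our contributions are as follows.

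1. **Upper bound.** We prove the privacy guarantee and (1) for the whole parameter range (Theorem 1). The algorithm is theirs, with a constant threshold and a simpler bonus. The proof occupies Appendices B and C and imports no result on RL or privacy.

2. **Lower bound.** Their proof passes from JDP to privacy of the whole list of actions at a state. We prove the lower bound under this property without any information-theoretic inequality (Theorem 2).

3. **Relation to the printed statements.** Our argument also gives (1) for their original tuning, under the counter accuracy used in their proof. Their printed privatizer lacks that accuracy and can incur linear regret (Proposition 1). Under JDP alone, their lower bound holds with $\max\{A,1/\epsilon\}$ in place of $A/\epsilon$ (Theorem 2), and is false as printed (Proposition 2).

Table 1 compares the arguments. We do not treat local privacy or policy optimization. Related work and all proofs are in the Appendix.

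| Step | Wu et al. (2023) | This paper |
|---|---|---|
| Truncation | grows with the visit count | one threshold |
| Privacy | adaptive tree, composition over counters | ordinary tree, one density ratio |
| Concentration | Bernstein, Hoeffding, empirical Bernstein, Azuma | Lemma 2 |
| Estimation error | three confidence bounds with noisy denominators | one identity |
| Summation | Hölder, Cauchy–Schwarz, harmonic sums | one harmonic sum |
| Lower bound | Bretagnolle–Huber, private KL bound | group privacy for one action list |

*Table 1: Ingredients of the two analyses.*

## 2 Preliminaries

### 2.1 MDPs with Heavy-tailed Rewards

There are $S$ states, $A$ actions and $K$ episodes of $H$ steps, and $T=KH$. The initial state $s_1^k$ may depend arbitrarily on the past. We write $x=(h,s,a)$, and $x_h^k=(h,s_h^k,a_h^k)$ for the triple visited at step $h$ of episode $k$.

At $x$, the next state has law $P_x$ and the reward $X$ has mean $r(x)$. We assume
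$$\mathbb E|X|^{1+v}\le u,\qquad |r(x)|\le\tau,$$
where $v\in(0,1]$, $u$ and $\tau$ are known. For every $B>0$ this gives
$$\mathbb E\big[|X|\,\mathbb I\{|X|>B\}\big]\le uB^{-v},\qquad \mathbb E\big[X^2\,\mathbb I\{|X|\le B\}\big]\le uB^{1-v}.\tag{2}$$

For a vector $P$ indexed by states, let $Pf=\sum_{s'}P(s')f(s')$. The value functions of a policy $\pi$ satisfy $V^\pi_{H+1}=0$ and $Q^\pi(x)=r(x)+P_xV^\pi_{h+1}$. The optimal ones are $V^*$ and $Q^*$. At step $h$ they all lie in
$$I_h=[-(H-h+1)\tau,\ (H-h+1)\tau]\subseteq[-M,M],\qquad M=\tau H.$$
The regret is $Reg(T)=\sum_{k}(V_1^*-V_1^{\pi^k})(s_1^k)$. As in Wu et al., $\tilde O$ treats $\tau$ as a constant and hides polylogarithmic factors in $S,A,T,1/\delta$.

### 2.2 DP in Episodic Reinforcement Learning

Each episode belongs to one user. Her data are her initial state and her responses to every sequence of actions.

**Definition 1** (JDP; Kearns et al., 2014; Vietri et al., 2020). An agent is $\epsilon$-JDP if replacing any one user changes the probability of every event about the other users' actions by a factor of at most $e^\epsilon$.

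Before episode $k$, let $N^k(x)$ count the visits to $x$, and let $N^k(x,s')$ count those followed by $s'$. Let $R^k(x)$ be the sum over the visits to $x$ of the truncated rewards $\bar r_h^j=r_h^j\,\mathbb I\{|r_h^j|\le B\}$. A privatizer releases noisy versions $\tilde N^k,\tilde R^k$ with a precision level $E$. Dropping the index $k$, we set
$$n(x)=1\vee(\tilde N(x)+E),\qquad \tilde r(x)=\frac{\tilde R(x)}{n(x)},\qquad \tilde P_x(s')=\frac{\tilde N(x,s')}{n(x)}.$$

## 3 Private Value-iteration with a Single Threshold

Errors of orders $n^{-1/2}$, $n^{-1}$ and $n^{-v/(1+v)}$ arise after $n$ visits. For a worst-case bound, they need to be controlled tightly only near the average count $\bar n=K/(SA)$. One bonus of the form $\text{const}\cdot(1/n+1/\bar n)$ therefore covers all three. We take
$$L=\ln\frac{10S^2AT}{\delta},\qquad E=\frac{24HL^3}{\epsilon},\qquad B=\Big(\frac{u\bar n}{E}\Big)^{\frac1{1+v}},$$
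$$c=ML\sqrt{\bar n}+SME+BE,\qquad \beta(x)=4c\Big(\frac1{n(x)}+\frac1{\bar n}\Big).$$
The three terms of $c$, multiplied by $SAH$, are the three terms of (1).

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Set $\tilde V_{H+1}=0$.
> 2. For $h=H,\dots,1$ and each $x=(h,s,a)$, let $\tilde Q(x)$ be $\tilde r(x)+\tilde P_x\tilde V_{h+1}+\beta(x)$ clipped to $I_h$. Let $\tilde V_h(s)=\max_a\tilde Q(h,s,a)$.
> 3. Play the greedy policy $\pi^k$, with a fixed rule for ties, and update the private counts.

The privatizer is the ordinary tree mechanism. Let $\sigma_k$ be the vector of increments of all the $N(x)$, $N(x,s')$ and $R(x)/B$ in episode $k$. When a dyadic interval $J\subseteq[K]$ ends, release $\sum_{k\in J}\sigma_k$ with independent Laplace noise of scale $b=12HL/\epsilon$ in each coordinate. The private counts before episode $k$ are the sums of the releases over the binary decomposition of $[k-1]$, with the reward coordinates multiplied by $B$.

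**Lemma 1** (Privacy and utility of the privatizer). *Algorithm 1 is $\epsilon$-JDP. With probability at least $1-3\delta/5$, every private count is within $E$ of its true value and every private reward sum is within $BE$ of its true value.*

**Theorem 1** (Regret bound in JDP). *For all $\epsilon,\delta\in(0,1]$, Algorithm 1 is $\epsilon$-JDP, and with probability at least $1-\delta$,*
$$Reg(T)\le200L\Big(\tau L\sqrt{SAH^3T}+\tau S^2AH^2E+(uT)^{\frac1{1+v}}(SAHE)^{\frac v{1+v}}\Big).$$
*Since $E=\tilde O(H/\epsilon)$, this is the bound (1).*

We next compare with the original tuning. Put
$$G=\frac{H\log^{1.5}K\,\ln(3SAT/\delta)}{\epsilon},\qquad B_i=\Big(\frac{ui}G\Big)^{\frac1{1+v}},\qquad \ell=\ln\frac{4SAT}\delta.$$
Wu et al. truncate the $i$-th reward at $x$ at level $B_{i-1}$. Their precision levels are $E_1=3G$ for $N(x)$ and $E_3=\tilde O(H/\epsilon)$ for $N(x,s')$. With $E_1$ in place of $E$ in $n$, their bonus is $\varphi(n)/n$, where
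$$\varphi(n)=2(\tau+M)E_1+SME_3+10GB_n+M\sqrt{2n\ell}.$$
Their privatizer scales the reward noise with $B_k$, where $k$ is the episode number. Their regret proof instead uses the error bound $6GB_{N^k(x)}$. The two readings lead to different conclusions.

**Proposition 1** (The original tuning).

*(a) Let $K\ge4$. Suppose that with probability at least $1-\delta$ the errors of $\tilde N(x)$, $\tilde N(x,s')$ and $\tilde R(x)$ are always at most $E_1$, $E_3$ and $6GB_{N^k(x)}$. Then (1) holds with probability at least $1-3\delta$.*

*(b) With the privatizer as printed, (1) is false, even for $S=H=1$.*

**Remark 1.** A constant threshold also simplifies privacy. When thresholds depend on the true counts, replacing one user can change which later rewards are truncated. With a constant threshold, once the releases are fixed, she affects only her own $\sigma_k$.

## 4 Lower Bounds

In this section $H=1$ and $u=1$. As in the construction of Wu et al., the initial states are independent and uniform.

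**Definition 2** (Trace privacy). An agent is $\epsilon$-trace private if the following holds for every fixed sequence of initial states and every state $s$. Changing the rewards of one user who starts in $s$ changes the probability of each complete list of actions taken in $s$ by a factor of at most $e^\epsilon$.

Algorithm 1 has this property, since its policies are functions of differentially private releases. Wu et al. deduce it from JDP through Lemma 9 of Vietri et al. (2020), which Luu (2026) has shown to be false. We therefore treat the two notions separately.

Our hard instance hides one action $\theta_s$ in each state $s$. This action pays $p^{-1/(1+v)}$ with probability $p$. Every other reward is zero.

**Theorem 2** (Regret lower bounds). *Let $A\ge2$, $\epsilon\in(0,1]$ and $K\ge SA/\epsilon$.*

*(a) Every $\epsilon$-trace private agent has, on some MDP,*
$$\mathbb E\,Reg(T)\ge\tfrac1{12}(SA/\epsilon)^{\frac v{1+v}}K^{\frac1{1+v}}.$$

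*(b) Every $\epsilon$-JDP agent has, on some MDP,*
$$\mathbb E\,Reg(T)\ge\tfrac1{12}\big(S\max\{A,1/\epsilon\}\big)^{\frac v{1+v}}K^{\frac1{1+v}}.$$

**Remark 2.** The condition on $K$ is necessary for (a), up to a constant, because the regret is at most $2K$. Part (b) gives the printed JDP bound whenever $A$ or $1/\epsilon$ is bounded. When both grow, the printed bound fails however large $K$ is, as the next result shows.

**Proposition 2.** *Let $S=H=u=v=1$, $A\ge2$ and $\epsilon=1/A$. For every $K\ge A^3$, some $\epsilon$-JDP agent has expected regret $O(A^{3/4}\sqrt K\ln A)$ on every instance. The printed lower bound would be $\Omega(A\sqrt K)$.*

## 5 Conclusion and Future Work

With the threshold and bonus tuned at the average visit count, heavy tails, sampling error and privacy noise all enter the regret through the single constant $c$. The lower bound follows by comparing one action list with its probability under zero rewards. We leave open the exact joint dependence on $A$ and $\epsilon$ under JDP with heavy tails.

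# Appendix

## A Related Work and Challenges

Algorithm 1 follows Wu et al. (2023), who build on Chowdhury and Zhou (2022) and on the truncated means of Bubeck et al. (2013). The tree mechanism is due to Dwork et al. (2010) and Chan et al. (2011). The step from private releases to JDP is the billboard argument of Hsu et al. (2016).

Centering the error at $V^*$ and paying a factor $1+1/H$ per step come from Azar et al. (2017). The closest precedent for our bonus is Lee and Oh (2025). For bounded rewards without privacy, they pair a bonus $c/N$ with Freedman's inequality at a fixed parameter. Our observation is that a frozen threshold puts the truncation bias and the privacy noise in the same form.

Changes of measure by group privacy are used for bandits by Azize and Basu (2022) and Azize et al. (2025). Luu (2026) proves a trace-private lower bound for bounded rewards, also using the fact that a reward matters only when its arm is pulled. The separation between JDP and trace privacy is due to Luu. Proposition 2 combines the selection argument of that paper (its Lemma 5) with private elimination (Tao et al., 2022) and a confidence schedule in the style of Auer and Ortner (2010).

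**Challenges.** The vector $\tilde P_x$ can have negative entries, so the usual monotonicity argument for optimism does not apply to it. Qiao and Wang (2023), who obtain a sharper leading term for bounded rewards, repair the counts by linear programming. Identity (5) below avoids the issue: it separates out the noise for all value functions at once and leaves a nonnegative kernel.

## B Technical Lemma

The following is a standard form of Freedman's inequality (cf. Beygelzimer et al., 2011).

**Lemma 2.** *Let $X_1,\dots,X_m$ be adapted to $(\mathcal F_j)$ with $|X_j|\le D$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\sum_j(X_j-\mathbb E_jX_j)\le\frac1D\sum_j\mathbb E_jX_j^2+Dt.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_je^{X_j/D}\le\exp(\mathbb E_jX_j/D+\mathbb E_jX_j^2/D^2)$. Hence $\exp\sum_j\big((X_j-\mathbb E_jX_j)/D-\mathbb E_jX_j^2/D^2\big)$ has mean at most one. Apply Markov's inequality. ∎

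## C Proofs of Section 3

### C.1 Proof of Lemma 1

Fix the values of all releases. They determine the policies, so each $\sigma_j$ becomes a function of user $j$ alone, with $\|\sigma_j\|_1\le3H$. By the chain rule, the joint density at these values is a product of Laplace densities centered at the sums $\sum_{j\in J}\sigma_j$.

Replacing user $k$ moves at most $1+\log_2K\le2L$ of these centers, each by at most $6H$ in $\ell_1$ norm. The density thus changes by a factor of at most $e^{12HL/b}=e^\epsilon$. The other users' actions are functions of the releases and their own data, which gives JDP.

There are at most $2K\cdot3S^2AH$ noise variables, and each exceeds $bL$ in absolute value with probability $e^{-L}$. So with probability at least $1-3\delta/5$ none does. Each counter adds at most $2L$ of them, and $2L\cdot bL=E$. ∎

### C.2 Proof of Theorem 1

For an episode $k$ and a triple $x=(h,s,a)$, abbreviate $N=N^k(x)$ and $n=n(x)$. On the event of Lemma 1 we have $1\vee N\le n\le N+2E$. For the analysis only, define the nonnegative vector $\hat P_x(s')=N(x,s')/n$.

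**Lemma 3** (One-step error). *With probability at least $1-4\delta/5$, the event of Lemma 1 holds and, for all $k$, all $x$ and all $f$ with $|f|\le M$,*
$$\big|\tilde r(x)+\tilde P_xf-Q^*(x)-\hat P_x(f-V^*_{h+1})\big|\le\beta(x).\tag{3}$$

*Proof.* For $j<k$ let $X_j=\mathbb I\{x_h^j=x\}\big(\bar r_h^j+V^*_{h+1}(s_{h+1}^j)\big)$, and put $Z=\sum_{j<k}X_j-NQ^*(x)$. Let $\mathcal F_{j-1}$ be the history up to and including the action $a_h^j$.

On a visit to $x$, (2) shows that $\mathbb E_jX_j$ is within $uB^{-v}$ of $Q^*(x)$ and that $\mathbb E_jX_j^2\le2uB^{1-v}+2M^2$. Apply Lemma 2 to $\pm X_j$ with $t=L$ and $D=B+M+M\sqrt{\bar n}$. Except with probability $2SATe^{-L}\le\delta/5$, for all $k$ and $x$,
$$|Z|\le N\Big(3uB^{-v}+\frac{2M}{\sqrt{\bar n}}\Big)+DL\le\frac{3cN}{\bar n}+c.\tag{4}$$
The last step uses $uB^{-v}=BE/\bar n$ and $L\le E$.

Multiplied by $n$, the expression inside the absolute value in (3) is exactly
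$$Z+(\tilde R-R)(x)+\sum_{s'}(\tilde N-N)(x,s')f(s')-(n-N)Q^*(x).\tag{5}$$
On the event of Lemma 1, the last three terms have total absolute value at most $BE+SME+2ME\le3c$. So (5) is at most $4c+3cn/\bar n\le n\beta(x)$ in absolute value. ∎

**Lemma 4** (From one-step error to regret). *Run Algorithm 1 with any private counts and bonuses, and fix a constant $c\ge SMHL$. Outside an event of probability $\delta/5$, the following implication holds. If for all $k$ and $x$ we have $n\ge1\vee N$, $\beta(x)\le4c(1/n+1/\bar n)$, and (3) for all $|f|\le M$, then $Reg(T)\le200\,cSAHL$.*

*Proof.* Apply Lemma 2 to $\mathbb I\{x_h^j=x,\ s_{h+1}^j=s'\}$, $j<k$, with $D=H$ and $t=L$. Except with probability $S^2ATe^{-L}=\delta/10$, we always have $N(x,s')\le(1+\frac1H)NP_x(s')+HL$. Therefore
$$0\le\hat P_xg\le\Big(1+\frac1H\Big)P_xg+\frac{2c}n\qquad\text{whenever }0\le g\le2M.\tag{6}$$

Fix $k$ and suppose $\tilde V_{h+1}\ge V^*_{h+1}$, as is true for $h=H$. Use (3) with $f=\tilde V_{h+1}$ and (6) with $g=f-V^*_{h+1}$. Before clipping, this gives
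$$0\le\tilde Q(x)-Q^*(x)\le\Big(1+\frac1H\Big)P_x(\tilde V_{h+1}-V^*_{h+1})+10c\Big(\frac1n+\frac1{\bar n}\Big).$$
Clipping preserves both inequalities because $Q^*(x)\in I_h$. Thus $\tilde V_h\ge V_h^*$, and by induction the display holds for every $h$.

Add the nonnegative quantity $Q^*(x)-Q^{\pi^k}(x)=P_x(V^*_{h+1}-V^{\pi^k}_{h+1})$. The upper bound then holds with $Q^{\pi^k},V^{\pi^k}$ in place of $Q^*,V^*$. Iterating it along the greedy policy and using $(1+1/H)^H\le e$, we get
$$(V_1^*-V_1^{\pi^k})(s_1^k)\le(\tilde V_1-V_1^{\pi^k})(s_1^k)\le10ec\Big(\mathbb E_kW_k+\frac H{\bar n}\Big),\tag{7}$$
where
$$W_k=\sum_{h=1}^H\frac1{1\vee N^k(x_h^k)}\in[0,H].$$
Here $\mathbb E_k$ averages over the trajectory of episode $k$, given the past and $s_1^k$.

Each triple contributes at most $1+1+\frac12+\dots+\frac1K\le L$ to $\sum_kW_k$, so $\sum_kW_k\le SAHL$. Apply Lemma 2 to $-W_k$ with $D=2H$ and $t=L$, using $W_k^2\le HW_k$. Except with probability $e^{-L}\le\delta/10$,
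$$\sum_k\mathbb E_kW_k\le2\sum_kW_k+4HL\le6SAHL.$$
Since $KH/\bar n=SAH$, summing (7) gives $Reg(T)\le70e\,cSAHL\le200\,cSAHL$. ∎

*Proof of Theorem 1.* Privacy is Lemma 1. Since $E\ge HL$, our $c$ satisfies $c\ge SMHL$. Lemmas 3 and 4 give $Reg(T)\le200\,cSAHL$ with probability at least $1-\delta$. Substituting $c$, $B$ and $\bar n=T/(SAH)$ yields the stated bound. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 2

In the hard instance, the hidden action has $(1+v)$-th moment $1$ and mean $p^{v/(1+v)}$. Each other action, which we call a mistake, therefore costs $p^{v/(1+v)}$. Draw the $\theta_s$ independently and uniformly. It suffices to bound the regret averaged over this draw.

Fix a state $s$. Condition on all initial states and on the rewards of the users who start elsewhere. Let $m$ users start in $s$, let $\mathbf a$ be their list of actions, and let $N_\theta(\mathbf a)$ count the occurrences of $\theta$ in it. Write $\mathbb P_\theta$ for the law of $\mathbf a$ when $\theta_s=\theta$, and $\mathbb P_0$ for its law when all rewards of these $m$ users are zero. Before conditioning, $m$ is binomial with mean $K/S\ge1$, so $\mathbb Em^2\le2(K/S)^2$.

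**(a)** Fix a list $\mathbf a$ and the users' rewards. The probability that the agent produces $\mathbf a$ depends only on the rewards that $\mathbf a$ selects, so we may set the unselected ones to zero. The resulting data differ from the all-zero data in $Y$ users, where $Y$ counts the nonzero selected rewards. Applying Definition 2 $Y$ times shows that the probability is at least $e^{-\epsilon Y}\mathbb P_0(\mathbf a)\ge(1-\epsilon Y)\mathbb P_0(\mathbf a)$. Averaging over the rewards gives
$$\mathbb P_\theta(\mathbf a)\ge\big(1-\epsilon pN_\theta(\mathbf a)\big)\mathbb P_0(\mathbf a).\tag{8}$$
Since $\sum_\theta N_\theta=m$, the expected number of mistakes in $s$ is
$$\frac1A\sum_\theta\mathbb E_\theta[m-N_\theta]\ge\frac1A\,\mathbb E_0\sum_\theta(m-N_\theta)(1-\epsilon pN_\theta)\ge\frac m2-\frac{\epsilon pm^2}A.$$
Take $p=SA/(8\epsilon K)$. Averaging over $m$ and summing over $s$ gives at least $K/2-K/4$ expected mistakes. The regret is thus at least $p^{v/(1+v)}K/4$, and (a) follows from $4\cdot8^{v/(1+v)}<12$.

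**(b)** For any agent, (8) holds with $\epsilon$ replaced by $1$, because $Y=0$ with probability at least $1-pN_\theta(\mathbf a)$. The argument above then gives the bound with $SA$.

Under JDP, consider the single action $a_i$ of a user in $s$. It does not depend on her own rewards, and Definition 1 covers it when any other user changes. Erasing the nonzero rewards one user at a time gives
$$\mathbb P_\theta(a_i\ne\theta)\ge(1-\epsilon pm)\,\mathbb P_0(a_i\ne\theta).$$
So there are at least $(1-1/A)(m-\epsilon pm^2)$ expected mistakes in $s$. With $p=S/(4\epsilon K)$, the total is again at least $K/4$. This gives the bound with $S/\epsilon$. ∎

## E Proofs Concerning the Printed Statements

Theorems 1 and 2 do not use this appendix. Here we also use Hoeffding's inequality: a sum of $N$ independent variables in $[-M,M]$ deviates from its mean by more than $M\sqrt{2Nt}$ with probability at most $2e^{-t}$.

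### E.1 Proof of Proposition 1

**(a)** For each $x$, draw in advance the independent pairs of reward and next state used on successive visits. Fix $x$ and $N\in[K]$, and form $Z$ as in Lemma 3 from the first $N$ pairs, with the original thresholds. Note that $uB_i^{-v}=GB_i/i$, and that $\ell\le G$ because $K\ge4$. There are three contributions to $Z$.

- The truncation bias is at most $\tau+\sum_{1\le i<N}GB_i/i\le\tau+2GB_N$.
- By Lemma 2 with $D=B_N$ and $t=\ell$, the reward sum deviates from its mean by at most $NuB_N^{-v}+\ell B_N\le2GB_N$.
- By Hoeffding's inequality, the sum of the values $V^*_{h+1}$ deviates by at most $M\sqrt{2N\ell}$.

These bounds hold for all $x$ and $N$ except with probability $4SATe^{-\ell}=\delta$. By hypothesis, the other terms of (5) contribute at most $6GB_N+SME_3+2ME_1$. The total is at most $\varphi(N)\le\varphi(n)$, which is (3). This also covers $N=0$, where $Z=0$.

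Since $\varphi$ increases and $\varphi(n)/n$ decreases, $\varphi(n)/n\le\varphi(\bar n)(1/n+1/\bar n)$. Lemma 4 with $c=\varphi(\bar n)+SMHL$ now gives (1).

**(b)** Take $S=H=u=v=\tau=\epsilon=1$, $\delta=1/10$, $K=8^j$ and $A=K^{2/3}$, with $j\to\infty$. One arm always pays $1/2$ and the others pay $0$. Then (1) is $\tilde O(K^{5/6})$.

In the printed privatizer, the tree node completed at time $t$ has reward noise of scale $6B_t\log K$. With probability $1-o(1)$, every Laplace variable is at most $\ln^2K$ times its scale in absolute value. All count errors are then $\tilde O(1)$ and all reward errors are $\tilde O(\sqrt K)$.

For $k>K/2$, each reward counter contains the node $[1,K/2]$, whose noise has scale $b'=\tilde\Theta(\sqrt K)$. Its remaining noise is independent and symmetric. Its total noise is therefore at least $b'$ with probability at least $1/(4e)>1/11$, independently across arms. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this happens for at least $A/12$ zero arms at every $k>K/2$.

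At each such $k$, one of these arms has $N\le12K^{1/3}$. For large $K$ it has $\tilde r\ge1$, and so $\tilde Q=1$. The paying arm has $\tilde Q\le1/2+o(1)$ once it has been pulled $K^{2/3}$ times. It is thus pulled at most $K^{2/3}$ times in the second half, and $Reg(T)\ge K/4-o(K)$ with probability $1-o(1)$. ∎

### E.2 Proof of Proposition 2

All gaps are at most $2$. Let $\Delta_j=2^{-j}$, and let $J\ge1$ be the least index with $\Delta_J\le A^{5/4}/\sqrt K$. Put $t_j=2\ln A+J-j$. The agent runs the following two phases, stopping if the $K$ episodes run out.

**Elimination.** In stage $j=1,\dots,J$, pull each surviving arm $m_j=\lceil24At_j/\Delta_j^2\rceil$ times in a fixed order. Truncate the rewards at $D_j=4/\Delta_j$, add Laplace noise of scale $2AD_j$ to each sum, and divide by $m_j$. Discard the arms whose estimate is more than $2\Delta_j$ below the largest.

By (2), Lemma 2 and the Laplace tail, all errors in stage $j$ are at most
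$$2/D_j+3AD_jt_j/m_j\le\Delta_j,$$
except with conditional probability $3Ae^{-t_j}=3e^{j-J}/A$. After $j$ accurate stages, a best arm survives and all survivors have gap at most $4\Delta_j$.

A first failure at stage $j$ therefore costs at most $8\Delta_jK$. Failures thus cost $O(\Delta_JK/A)$ in expectation. The stages before any failure cost at most $\sum_j8\Delta_jAm_j=O(A^2\ln A/\Delta_J)$.

**Selection.** Suppose $m$ arms survive. Give independent uniform survivors to the next $n=\lceil K/\sqrt A\rceil$ users. Let $U_a$ be the sum of the rewards of arm $a$, each truncated at $D=\sqrt{n/A}$. Draw $\hat a$ with probability proportional to $\exp(\lambda U_a/D)$, where $\lambda=m/(9A)$, and play it from then on.

Put $t=2\ln A$. Except with probability $3Ae^{-t}=3/A$, the following both hold.

- Every $mU_a/n$ is within $(2+t)/D$ of the mean of arm $a$, by (2) and Lemma 2.
- $U_{\hat a}\ge\max_aU_a-Dt/\lambda$, by the form of the weights.

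After accurate elimination, $\hat a$ then has gap at most $(4+11t)/D$, and in any case gap at most $4\Delta_J$. The expected regret is therefore
$$O\Big(\frac{A^2\ln A}{\Delta_J}+\frac{\Delta_JK}A+n\Delta_J+\frac{K\ln A}D\Big)=O(A^{3/4}\sqrt K\ln A).$$

**Privacy.** A user in stage $j$ changes one sum by at most $2D_j$, and the Laplace noise protects it at level $1/A$. Users who arrive after the selection affect nobody.

For a user in the selection phase, condition on the elimination phase and on the other users' uniform draws. Let $q$ be the law of $\hat a$ with her reward omitted. If she draws arm $a'$, the probability of $\hat a=a$ is $q_ae^{z_{a'}}$, where
$$z_{a'}=y_{a'}\mathbb I\{a'=a\}-\ln\big(1+q_{a'}(e^{y_{a'}}-1)\big),\qquad|y_{a'}|\le\lambda\le\tfrac19.$$
The logarithm is at most $2\lambda q_{a'}$ in absolute value, so $\sum_{a'}|z_{a'}|\le3\lambda$. Her own draw is uniform and is not among the actions covered by Definition 1. Averaging over it, the probability of $\hat a=a$ lies in $[q_ae^{-3\lambda/m},\,q_ae^{6\lambda/m}]$ whatever her data. Any two such values have ratio at most $e^{9\lambda/m}=e^\epsilon$. ∎
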